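# Privacy at a Price: How Stable Can Dataset Condensation Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset condensation replaces $n$ records in $\mathbb R^d$ by $m\ll n$ synthetic samples. Dong, Zhao and Lyu (2022) showed that, for a linear feature extractor and a fixed initialization, one record moves the synthetic samples by $O(m/n)$ in total. They deduced a privacy bound of the same order and argued that it extends to ReLU extractors. We determine what this stability costs for the one-hidden-layer Gaussian ReLU extractor, over all condensation algorithms.

Random sampling has matching loss $O(1/m)$. If the sensitivity must be at most $Km/n$ for every seed, with $K\ge24$ constant, we prove that the optimal worst-case expected loss is $\Theta(1/\log m)$, provided $d\gtrsim\log m$ and $n\gtrsim m$. For deterministic algorithms, with $m,d$ large and $m$ at most polynomial in $d$, the smallest loss compatible with sensitivity vanishing as $n\to\infty$ is $\Theta(\min\{1,d/m\})$. In that range, exact minimization of the matching loss has worst-case KL leakage $\Omega(1)$ for every $n\ge m$, so the $O(m/n)$ bound does not extend to ReLU extractors.

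## 1 Introduction

A trained model can reveal which records were used to train it. One response is to train on synthetic data. Dataset condensation (DC) is an attractive source of such data, because it summarizes a large training set by a few samples (Wang et al., 2018; Zhao & Bilen, 2023). It is tempting to expect that so small a summary depends only weakly on each record.

Dong et al. (2022) made this expectation precise for distribution matching (DM). With a linear extractor, DM translates its initial samples until their mean equals the data mean. A record not used for initialization therefore moves the $m$ samples by $O(m/n)$ in total. For a model drawn from a Gibbs distribution with a Lipschitz loss, this bounds the log-likelihood ratio, and hence the KL divergence, by $O(m/n)$. Their Remark 4.5 and Appendix D argue that the analysis carries over to random ReLU features.

Carlini et al. (2022) objected, among other things, that linear DM retains only the mean. This leaves a basic question: can *any* algorithm keep the stability of linear DM while matching non-linear features as well as DM does?

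We show that in high dimension it cannot, and we find the optimal rates. All results concern records in the unit ball and the ReLU extractor analysed by Dong et al. We make three contributions:

- **The $O(m/n)$ bound costs exponentially many samples.** For constant $K\ge24$, $d\gtrsim\log m$ and $n\gtrsim m$, the best loss of an algorithm with sensitivity at most $Km/n$ for every seed is $\Theta(1/\log m)$. Without this constraint, loss $1/(2m)$ is attainable. The lower bound allows arbitrary synthetic samples and unlimited computation. The upper bound is a polynomial-time algorithm.
- **Deterministic stability has a threshold.** Let $m,d$ be large and $m\le d^{O(1)}$. Below a loss of order $\min\{1,d/m\}$, the sensitivity of every deterministic algorithm stays bounded away from zero as $n\to\infty$. At that order, sensitivity $3m^3/n$ is attainable.
- **The non-linear extension fails.** In the same range, every rule that returns exact DM minimizers has KL leakage $\Omega(1)$ for some dataset and some $1$-Lipschitz training loss, however large $n$ is.

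## 2 Background and Related Work

### 2.1 Dataset Condensation

DM (Zhao & Bilen, 2023) matches the mean features of a target set $\mathcal T=(x_1,\dots,x_n)$ and a synthetic set $\mathcal S=(s_1,\dots,s_m)$ under a random extractor. For one class and one hidden layer with activation $\rho(u)=\max\{u,0\}$, the loss per hidden unit is

$$
\mathcal L(\mathcal T,\mathcal S)=\mathbb E_{\theta\sim\mathcal N(0,I_d)}\Big(\frac1n\sum_{i=1}^n\rho(\langle\theta,x_i\rangle)-\frac1m\sum_{j=1}^m\rho(\langle\theta,s_j\rangle)\Big)^2. \tag{1}
$$

Li et al. (2026) describe how the embedding of a DM minimizer responds to small changes of the data, assuming uniqueness and local regularity. We study stability over all datasets, without such assumptions.

The closest quantitative results concern *microaggregation*, which replaces the cells of a partition by their means. With $m$ cells, the optimal squared Frobenius error of the covariance is $\Theta(1/\log m)$. The lower bound and a nearly matching upper bound are due to Boedihardjo et al. (2021), and the sharp upper bound is due to Jain et al. (2022). Boedihardjo et al. (2023) obtain it by random-hyperplane rounding and the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012).

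That lower bound applies only to cell means. We show that the same barrier holds for every algorithm with $O(m/n)$ sensitivity. Our upper bound borrows the hyperplanes and the pinning argument, but needs two additions. Cell means shrink norms, which can leave a constant loss in (1), so we must restore the norms stably. Also, (1) involves moments of every even order $\ell$ with polynomially decaying weights, while the tensorization bound of Boedihardjo et al. (2021) loses a factor $4^\ell$.

### 2.2 Membership Privacy and Stability

Carlini et al. (2022) identify flaws in the experiments of Dong et al. and note that the Gibbs assumption already implies differential privacy (DP). H. Chen et al. (2026) give further attacks on distilled data. Other work enforces DP by adding noise (D. Chen et al., 2022) or bounds the kernel error of DP synthetic data (Ding et al., 2026). Yoshida & Ito (2022) study the average sensitivity of clustering coresets. To our knowledge, no earlier work gives a lower bound on (1) for all stable algorithms.

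Our first lower bound uses fingerprinting (Bun et al., 2014; Dwork et al., 2015) in its score form (Cai et al., 2023), with a geometric estimate in place of the DP hypothesis. The second is topological. Related obstructions are known for replicable learning (Chase et al., 2024) and continuous canonicalization (Dym et al., 2024).

## 3 Problem Statement

**Condenser.** A condenser is a measurable map $A(\mathcal T,\omega)\in(\mathbb R^d)^m$, where the seed $\omega$ is independent of the data. It is *deterministic* if it ignores $\omega$.

**Utility.** Its error is $\operatorname{err}(A)=\sup_{\mathcal T}\mathbb E_\omega\,\mathcal L(\mathcal T,A(\mathcal T,\omega))$.

**Sensitivity.** Training ignores the order of the samples, so we compare synthetic sets by

$$
\operatorname{dist}(\mathcal S,\mathcal S')=\min_{\pi}\sum_j\|s_j-s'_{\pi(j)}\|=\max_{f\ 1\text{-Lipschitz}}\sum_j\big(f(s'_j)-f(s_j)\big). \tag{2}
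$$

Here $\pi$ ranges over permutations, and the second equality is Kantorovich duality. Write $\mathcal T\sim\mathcal T'$ if the datasets differ in one position, and define

$$
\Delta(A)=\sup_{\omega}\ \sup_{\mathcal T\sim\mathcal T'}\operatorname{dist}\big(A(\mathcal T,\omega),A(\mathcal T',\omega)\big).
$$

The two runs share their seed, just as they share their initialization in Appendix C of Dong et al. Linear DM with random initialization has $\Delta\le2m/n$.

## 4 Theoretical Analysis

**Overview.** Section 4.1 fixes the setting. Sections 4.2 and 4.3 give matching bounds for randomized and deterministic condensers. Section 4.4 shows that sensitivity determines the worst-case leakage of the trained model. Proofs are in the appendices.

### 4.1 Assumptions & Notations

**Assumption 4.1.** Records lie in the closed unit ball of $\mathbb R^d$, utility is measured by (1), and $m\ge2$.

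The letters $c,C$ denote positive absolute constants unless a dependence is stated. Put $\hat x=x/\|x\|$, with $\hat0=0$. Let $\phi(x)$ be the function $\theta\mapsto\rho(\langle\theta,x\rangle)$ in Gaussian $L^2$. The map $\phi$ is $1$-Lipschitz and positively homogeneous, and $\|\phi(x)\|^2=\|x\|^2/2$. Writing $\mu_{\mathcal T},\mu_{\mathcal S}$ for the mean features, we have $\mathcal L=\|\mu_{\mathcal T}-\mu_{\mathcal S}\|^2$.

Sampling $m$ records independently gives expected loss at most $1/(2m)$. Hence every global minimizer of (1) has loss at most $1/(2m)$.

For unit vectors, $\langle\phi(x),\phi(y)\rangle=\kappa(\langle x,y\rangle)$, where (Cho & Saul, 2009)

$$
\kappa(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)u}{2\pi},\qquad \kappa'(u)=\frac{\pi-\arccos u}{2\pi},\qquad \kappa''(u)=\frac1{2\pi\sqrt{1-u^2}}.
$$

Thus $\kappa$ is convex. Its Taylor coefficients $\kappa_\ell$ are nonnegative, those of even order are positive, and $\kappa_2=1/(4\pi)$. Expanding the kernel gives

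$$
\mathcal L(\mathcal T,\mathcal S)=\sum_{\ell\ge0}\kappa_\ell\,\|M_\ell(\mathcal T)-M_\ell(\mathcal S)\|_F^2,\qquad M_\ell(\mathcal S)=\frac1m\sum_j\|s_j\|\,\hat s_j^{\otimes\ell}, \tag{3}
$$

with $M_\ell(\mathcal T)$ the corresponding average over the records.

### 4.2 Analysis of Randomized Condensers

**Proposition 4.2 (Accuracy forces sensitivity).** *Let $d\ge2$ and $0<\varepsilon\le10^{-4}$. Every condenser with $\operatorname{err}(A)\le\varepsilon$ satisfies*

$$
\Delta(A)\ \ge\ c\,\min\left\{\sqrt{\frac mn},\ \ \frac mn\sqrt{\frac{\min\{d,1/\varepsilon\}}{\log m}}\right\}. \tag{4}
$$

The proof is in Appendix A. An accurate synthetic set must reproduce a hidden linear relation in the data, which forces it to correlate with individual records. A fresh record, however, is nearly orthogonal to all $m$ samples computed without it. The samples must therefore move substantially when that record is inserted.

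**Proposition 4.3 (A stable ReLU condenser).** *For all $m,n,d$ there is a polynomial-time condenser, with samples of norm at most $4$, such that*

$$
\Delta(A)\le\frac{24m}{n},\qquad \operatorname{err}(A)\le\frac{C}{\log m}.
$$

The algorithm groups the records by the activation pattern of $O(\log m)$ random ReLU units. Each group contributes its mean plus a random direction, scaled by the mean pairwise distance in the group. Scaling by the standard deviation would be more natural, but that statistic is not Lipschitz in the weight of a record. Appendix B shows that the mean distance is accurate enough.

**Corollary 4.4 (Price of the $O(m/n)$ bound).** *If $K\ge24$, $d\ge CK^2\log m$ and $n\ge CK^2m$, then*

$$
\frac{c}{K^2\log m}\ \le\ \inf\Big\{\operatorname{err}(A):\Delta(A)\le\frac{Km}{n}\Big\}\ \le\ \frac{C}{\log m}.
$$

For the lower bound we may assume $\operatorname{err}(A)\le\varepsilon\le10^{-4}$. The condition on $n$ excludes the first branch of (4), so $\min\{d,1/\varepsilon\}\le c^{-2}K^2\log m$. The condition on $d$ then forces this minimum to be $1/\varepsilon$. The upper bound is Proposition 4.3.

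**Remark 4.5 (Average case).** Appendix A proves (4) even for the root-mean-square distance over the seed, the changed position, and records that are i.i.d. from a randomly chosen distribution. For $n\ge m$, random sampling attains the first branch of (4) in this sense. Its *mean* distance is at most $2m/n$, so the second moment cannot be replaced by the first.

### 4.3 Analysis of Deterministic Condensers

We now weaken the stability requirement to $\Delta\to0$ as $n\to\infty$, but ask that one fixed map be accurate on every dataset. Any rule for selecting DM minimizers is such a map.

**Proposition 4.6 (Sensitivity that does not vanish).** *For each integer $p\ge1$ there is $c_p>0$ with the following property. Let $m\le d^p$, $n\ge m$ and $1\le R\le c_p\min\{m,d\}$. Every deterministic condenser with $\operatorname{err}(A)\le R/m$ satisfies*

$$
\Delta(A)\ge c_p/R.
$$

The proof is in Appendix C. It places the data near circles whose planes vary. A few samples cannot represent a circle without breaking its rotational symmetry, and an Euler class prevents them from doing so continuously for all planes. A variance bound converts this obstruction into a jump between two neighboring datasets.

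**Proposition 4.7 (Stability above the threshold).** *For all $m,n,d$ there is a deterministic condenser, with samples of norm at most $4$, such that*

$$
\Delta(A)\le\frac{3m^3}{n},\qquad\operatorname{err}(A)\le C\min\Big\{1,\frac dm\Big\}.
$$

This construction, given in Appendix D, is not claimed to be efficient.

**Remark 4.8 (The threshold).** Let $m\le d^p$ and $\min\{m,d\}\ge1/c_p$, and take $R=c_p\min\{m,d\}$. Error at most $c_p\min\{1,d/m\}$ then forces $\Delta\ge1/\min\{m,d\}$ for every $n\ge m$. With Proposition 4.7, the least error compatible with vanishing deterministic sensitivity is $\Theta_p(\min\{1,d/m\})$. When $m\le d$, this is within a constant factor of the error of outputting zeros.

### 4.4 Privacy Leakage of Trained Models

We use the training model that Dong et al. adopt from Sablayrolles et al. (2019), with the Lipschitz constant normalized to one.

**Assumption 4.9.** The trained parameter has density $P_{\mathcal S}(\vartheta)\propto\exp(-\sum_jl(\vartheta,s_j))$, where $l\ge0$ is $1$-Lipschitz in the sample.

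**Proposition 4.10 (Sensitivity determines leakage).** *Let $D=\operatorname{dist}(\mathcal S,\mathcal S')$.*

*1) Every loss satisfying Assumption 4.9 has $|\log(P_{\mathcal S}/P_{\mathcal S'})|\le2D$ everywhere.*

*2) Some such loss has $\sup_\vartheta\log(P_{\mathcal S}/P_{\mathcal S'})\ge D$ and $D_{KL}(P_{\mathcal S}\|P_{\mathcal S'})\ge\log(1+D^2/6)$.*

**Corollary 4.11 (Leakage of exact DM).** *Let $m\le d^p$ and $\min\{m,d\}\ge1/c_p$. Let $\mathcal S(\mathcal T)$ be any selection of global minimizers of (1). For every $n\ge m$ there are a dataset $\mathcal T$ of size $n$, a record $x\in\mathcal T$ and a loss satisfying Assumption 4.9 such that*

$$
D_{KL}\big(P_{\mathcal S(\mathcal T)}\,\|\,P_{\mathcal S(\mathcal T\setminus\{x\})}\big)\ge c'_p>0.
$$

*All synthetic samples have norm at most $3m$, independently of $n$.*

Both statements are proved in Appendix E. Letting $n\to\infty$ shows that the $O(m/n)$ KL bound of Dong et al. fails for exact DM with the ReLU extractor.

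**Connection to DP.** By Proposition 4.10, $\Delta(A)=O(m/n)$ holds if and only if the trained model is $O(m/n)$-differentially private for every admissible loss and every fixed seed. Corollary 4.4 thus gives the optimal utility under that guarantee. It does not restrict guarantees that rely on hiding the seed, such as amplification by subsampling.

## 5 Discussion and Conclusion

For the Gaussian ReLU extractor in high dimension, the fixed-seed $O(m/n)$ guarantee is achievable, but it raises the optimal loss from $O(1/m)$ to $\Theta(1/\log m)$. Exact DM does not satisfy it.

Our lower bounds concern the matching loss on worst-case data. They do not bound test accuracy on image benchmarks, and the training loss that witnesses leakage depends on the pair of synthetic sets. Two quantitative questions remain open: whether the factor $K^{-2}$ in Corollary 4.4 is attainable for growing $K$, and how far the factor $m^3$ in Proposition 4.7 can be reduced.

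## A Proof of Proposition 4.2

Let $k=\lfloor\min\{d/2,10^{-4}/\varepsilon\}\rfloor\ge1$. For $s\in\mathbb R^d$, let $s^{(1)},s^{(2)}$ be its first two blocks of $k$ coordinates. Draw independently a $k\times k$ matrix $\Lambda$ with i.i.d. $\mathcal N(0,1/k)$ entries, vectors $u_i$ uniform on $\{\pm k^{-1/2}\}^k$, and vectors $w_i\sim\mathcal N(0,I_k/k)$. Set

$$
y_i=\Lambda u_i+w_i,\qquad x_i=\frac{(u_i,y_i,0)}{\sqrt{1+\|y_i\|^2}}.
$$

Let $\mathcal S=A(\mathcal T,\omega)$ and $\eta=1/28$, and define

$$
N(\mathcal S)=\sum_j\frac{s_j^{(2)}(s_j^{(1)})^\top}{\eta+\|s_j\|}.
$$

This matrix is square integrable, by the $\ell=0$ term of (3).

**Step 1: accuracy gives correlation with $\Lambda$.** Given $u_i$, the vectors $\Lambda u_i$ and $w_i$ are i.i.d., so $\mathbb E[\Lambda u_i\mid y_i]=y_i/2$. The variable $Z=\|y_i\|^2$ has $\mathbb EZ=2$ and $\mathbb EZ^2\le12$. By Cauchy–Schwarz, the expected inner product of $\Lambda$ with the $(2,1)$ block of $M_2(\mathcal T)$ is

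$$
\mathbb E\frac{\langle y_i,\Lambda u_i\rangle}{1+Z}=\frac12\,\mathbb E\frac Z{1+Z}\ge\frac{(\mathbb EZ)^2}{2\,\mathbb E[Z(1+Z)]}\ge\frac17.
$$

By (3) and $\mathbb E\|\Lambda\|_F^2=k$, replacing $M_2(\mathcal T)$ by $M_2(\mathcal S)$ costs at most $\sqrt{4\pi k\varepsilon}\le1/28$. Replacing the denominator $\|s_j\|$ by $\eta+\|s_j\|$ changes each summand by at most $\eta\|\Lambda\|_{op}/2$. The standard Gaussian bound $\mathbb E\|\Lambda\|_{op}\le2$ now gives

$$
\mathbb E\langle\Lambda,N(\mathcal S)\rangle\ge m/14. \tag{5}
$$

**Step 2: the correlation comes from individual records.** Given $\omega$ and all pairs $(u_i,y_i)$, the matrix $N(\mathcal S)$ is fixed. The conditional density of $\Lambda$ is Gaussian and proportional to

$$
\exp\Big(-\frac k2\Big(\|\Lambda\|_F^2+\sum_i\|y_i-\Lambda u_i\|^2\Big)\Big).
$$

The gradient of its logarithm, $-k(\Lambda-\sum_iw_iu_i^\top)$, has conditional mean zero. Hence

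$$
\mathbb E\langle\Lambda,N(\mathcal S)\rangle=\sum_i\mathbb E\big[w_i^\top N(\mathcal S)u_i\big]. \tag{6}
$$

**Step 3: the contribution of one record.** Fix $i$ and write $u=u_i$, $w=w_i$. Let $\mathcal S'$ be the output for the same seed when $x_i$ is replaced by $0$, and put $D_i=\operatorname{dist}(\mathcal S,\mathcal S')$. Since $\mathcal S'$ is independent of $(u,w)$, we have $\mathbb E[w^\top N(\mathcal S')u]=0$.

Let $\gamma$ be the maximum of $|\|w\|-1|$ and the $2m$ numbers $|\langle(\hat s'_j)^{(1)},u\rangle|$ and $|\langle(\hat s'_j)^{(2)},w\rangle|$. Given $\mathcal S'$, these inner products are sub-Gaussian with variance proxy $1/k$. Also $\mathbb E(\|w\|-1)^2\le\mathbb E(\|w\|^2-1)^2=2/k$. Therefore $\mathbb E\gamma^2\le C(\log m)/k$.

We have $w^\top N(\mathcal S)u=\sum_jF(s_j)$, where

$$
F(s)=\frac{\langle s^{(1)},u\rangle\langle s^{(2)},w\rangle}{\eta+\|s\|}.
$$

Put $g(s)=\max\{|\langle s^{(1)},u\rangle|,|\langle s^{(2)},w\rangle|\}/(\eta+\|s\|)$. Each of the three terms of $\nabla F$ has norm at most $(1+\gamma)\min\{1,g(s)\}$.

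Suppose $\|s-s_j'\|\le\delta$. If $\gamma\ge1$, then $\|\nabla F(s)\|\le6\gamma$. If $\gamma<1$, both inner products in $g(s)$ are at most $\gamma\|s'_j\|+2\delta\le\gamma\|s\|+3\delta$ in absolute value. In either case,

$$
\|\nabla F(s)\|\le6\gamma+18\delta/\eta.
$$

Integrating along the segments of an optimal matching gives

$$
\big|w^\top(N(\mathcal S)-N(\mathcal S'))u\big|\le C(\gamma D_i+D_i^2).
$$

Let $\bar\Delta^2=\frac1n\sum_i\mathbb ED_i^2$, so that $\bar\Delta\le\Delta(A)$. By (5), (6) and Cauchy–Schwarz,

$$
\frac m{14}\le Cn\Big(\bar\Delta\sqrt{\frac{\log m}k}+\bar\Delta^2\Big).
$$

One of the two terms is at least half the left side. Since $k\ge c\min\{d,1/\varepsilon\}$, this proves (4) for $\bar\Delta$. ∎

## B Proof of Proposition 4.3

Both of our constructions use the following device to obtain exactly $m$ bounded samples.

**Lemma B.1 (Splitting).** *Let $y=(y_v)$ be a finite family of vectors with at most $m/2$ nonzero members and $\sum_v\|y_v\|\le2m$. There is a list $\operatorname{Split}(y)$ of $m$ samples of norm at most $4$ with mean feature $\frac1m\sum_v\phi(y_v)$. For two such families on the same index set,*

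$$
\operatorname{dist}(\operatorname{Split}(y),\operatorname{Split}(y'))\le3\sum_v\|y_v-y'_v\|.
$$

*Proof.* Cut $y_v$ into the pieces $\min\{4,(\|y_v\|-4i)_+\}\,\hat y_v$ for $i\ge0$. At most $m/2+2m/4=m$ pieces are nonzero. Keep these and pad with zeros. Homogeneity gives the mean feature.

By the dual formula in (2), adding equally many zeros to both lists leaves their distance unchanged. We may therefore match pieces with the same $(v,i)$. For each $v$ this costs at most $|\|y_v\|-\|y'_v\||+\|y_v\|\,\|\hat y_v-\hat y'_v\|\le3\|y_v-y'_v\|$. ∎

### B.1 Construction and Sensitivity

If $m<32$ or all records vanish, output zeros. Otherwise let $t=\lfloor\frac14\log_2(m/2)\rfloor$, and let $X$ equal $\hat x_i$ with probability proportional to $\|x_i\|$. Run $t$ independent rounds of the following procedure.

1. Draw $\tau$ uniformly from $\{t,\dots,2t-1\}$, standard Gaussian vectors $\theta_1,\dots,\theta_\tau$, and a uniform unit vector $z$.
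2. Partition the records by the bits $b_{\theta_j}(x)=\mathbf 1\{\langle\theta_j,x\rangle>0\}$, $j\le\tau$.
3. For each cell $Q$, put $w_Q=\frac1n\sum_{x_i\in Q}\|x_i\|$. If $w_Q=0$, set $y_Q=0$. Otherwise let $X,X^*$ be independent draws conditioned on $Q$, and set
$$
a_Q=\mathbb EX,\qquad\sigma_Q=\frac{\mathbb E\|X-X^*\|}{\sqrt2},\qquad y_Q=\frac mt\,w_Q\,(a_Q+\sigma_Qz).
$$

Apply Split to the vectors $y_Q$ from all rounds. There are at most $t4^t\le m/2$ of them. Since $\sigma_Q^2\le1-\|a_Q\|^2$, their total norm is at most $\sqrt2\,m$, so Lemma B.1 applies.

Inserting or removing a record affects one cell per round. It changes $w_Qa_Q=\frac1n\sum_{x_i\in Q}x_i$ by at most $1/n$. With $p_i=\|x_i\|/n$ and sums over the cell,

$$
w_Q\sigma_Q=\frac{\sum_{i,i'}p_ip_{i'}\|\hat x_i-\hat x_{i'}\|}{\sqrt2\,\sum_ip_i}.
$$

This function is continuous at $p=0$, and its partial derivatives lie in $[-1,2\sqrt2]$. It therefore changes by at most $3/n$. A replacement is one removal and one insertion, so the vectors $y_Q$ move by at most $8m/n$ in total. Lemma B.1 gives $\Delta\le24m/n$.

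### B.2 Accuracy

Consider one round, with $X$ drawn independently of it. Let $\mathcal F$ be generated by $\tau$, the hyperplanes and the cell of $X$. Let $a=\mathbb E[X\mid\mathcal F]$ and $\sigma$ be the statistics of that cell.

The vector $\mu_{\mathcal S}$ is an average of $t$ i.i.d. vectors of norm at most $1$. With $\bar w=\frac1n\sum_i\|x_i\|\le1$, its mean is $\bar w\,\mathbb E\phi(a+\sigma z)$, whereas $\mu_{\mathcal T}=\bar w\,\mathbb E\phi(X)$. Hence

$$
\mathbb E\mathcal L\le\frac1t+\|\mathbb E\phi(X)-\mathbb E\phi(a+\sigma z)\|^2. \tag{7}
$$

Put $\sigma_0=\sqrt{1-\|a\|^2}$ and $H_{a,s}(\theta)=\mathbb E_{\xi\sim\mathcal N(0,1)}\,\rho(\langle\theta,a\rangle+s\xi)$. We compare the two means in (7) through $\mathbb EH_{a,\sigma_0}$ and $\mathbb EH_{a,\sigma}$.

We first record a variance bound. Suppose $f(x)=\mathbb E_\theta[\alpha(\theta)b_\theta(x)]$. The $\mathcal F$-measurable estimate $\frac1t\sum_{j\le t}\alpha(\theta_j)b_{\theta_j}(X)$ of $f(X)$ has mean squared error at most $\mathbb E\alpha^2/t$. So $\mathbb E\operatorname{Var}(f(X)\mid\mathcal F)\le\mathbb E\alpha^2/t$. For a fixed unit vector $y$, the choices $\alpha=b_\theta(y)$ and $\alpha=\sqrt{2\pi}\langle\theta,y\rangle$ give

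$$
\mathbb E\operatorname{Var}\big(\kappa'(\langle X,y\rangle)\mid\mathcal F\big)\le\frac1{2t},\qquad\mathbb E\operatorname{Var}\big(\langle X,y\rangle\mid\mathcal F\big)\le\frac{2\pi}t. \tag{8}
$$

**Step 1: replacing the residual by Gaussian noise.** Let $h(a)=H_{a,\sqrt{1-\|a\|^2}}$. Then $h(x)=\phi(x)$ on the unit sphere. On the unit ball, $\langle h(a),h(a')\rangle=\kappa(\langle a,a'\rangle)$, because the two arguments of $\rho$ are standard normals with correlation $\langle a,a'\rangle$.

Let $(X',a')$ be an independent copy of $(X,a)$, with its own hyperplanes. Then

$$
\begin{aligned}
\|\mathbb Eh(X)-\mathbb Eh(a)\|^2
&=\mathbb E\big[\kappa(\langle X,X'\rangle)-2\kappa(\langle a,X'\rangle)+\kappa(\langle a,a'\rangle)\big]\\
&\le\mathbb E\big[\kappa(\langle X,X'\rangle)-\kappa(\langle a,X'\rangle)\big]\\
&\le\mathbb E\big[\kappa'(\langle X,X'\rangle)\,\langle X-a,X'\rangle\big]\ \le\ \sqrt\pi/t.
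\end{aligned}
$$

The first two inequalities use Jensen's inequality and the convexity of $\kappa$. For fixed $X'$, the last expectation is an expected conditional covariance, which (8) bounds.

**Step 2: replacing $\sigma_0$ by $\sigma$.** Conditionally on $\mathcal F$, let $v_\theta=\operatorname{Var}b_\theta(X)$ and $c_{\theta\theta'}=\operatorname{Cov}(b_\theta(X),b_{\theta'}(X))$. With $0/0=0$, define

$$
\psi=\mathbb E_\theta v_\theta,\qquad\Gamma=\mathbb E_{\theta,\theta'}\big[c_{\theta\theta'}^2/v_\theta\big].
$$

Revealing the bit $b_\theta(X)$ lowers the variance of $b_{\theta'}(X)$ by $c_{\theta\theta'}^2/v_\theta$ on average. So one more hyperplane lowers $\psi$ by $\Gamma$ on average. Since $0\le\psi\le1/4$, telescoping over the $t$ values of $\tau$ gives $\mathbb E\Gamma\le1/(4t)$.

Keep $\mathcal F$ fixed, and let $\chi$ be the angle between independent draws $X,X^*$ from the cell. With $\beta_\theta=2b_\theta-1$, we have $1-2\chi/\pi=\mathbb E_\theta[\beta_\theta(X)\beta_\theta(X^*)]$. It follows that $\psi=\mathbb E\chi/(2\pi)$ and

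$$
\operatorname{Var}(1-2\chi/\pi)=\mathbb E_{\theta,\theta'}\big[(\mathbb E\beta_\theta\beta_{\theta'})^2-(\mathbb E\beta_\theta\,\mathbb E\beta_{\theta'})^2\big]\le8\,\mathbb E_{\theta,\theta'}|c_{\theta\theta'}|\le8\sqrt{\Gamma\psi}.
$$

The variable $Y=\|X-X^*\|/\sqrt2=\sqrt2\sin(\chi/2)$ has mean $\sigma$ and second moment $\sigma_0^2$. It is $1/\sqrt2$-Lipschitz in $\chi$. It is also at least $\sqrt2\chi/\pi$, which implies $\psi\le\sigma_0$. Thus

$$
\sigma_0(\sigma_0-\sigma)\le\operatorname{Var}Y\le\pi^2\sqrt{\Gamma\sigma_0}.
$$

The derivative $\partial_sH_{a,s}(\theta)$ is the standard normal density at $\langle\theta,a\rangle/s$. For $0<s\le\sigma_0$, therefore,

$$
\|\partial_sH_{a,s}\|^2=\frac{s}{2\pi\sqrt{s^2+2\|a\|^2}}\le\sigma_0,
$$

since the fraction is nondecreasing in $s$ and $\sigma_0^2+2\|a\|^2\ge1$. Hence

$$
\|H_{a,\sigma_0}-H_{a,\sigma}\|\le(\sigma_0-\sigma)\sqrt{\sigma_0}\le\pi^2\sqrt\Gamma,
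$$

whose expectation is $O(t^{-1/2})$.

**Step 3: realizing the noise in $\mathbb R^d$.** Write $g\sim\mathcal N(0,I_d/d)$ as $\|g\|z$. Replacing $z$ by $g$ changes $\mathbb E_z\phi(a+\sigma z)$ by at most $\sigma\,\mathbb E|\|g\|-1|\le\sigma\sqrt{2/d}$.

Given $\theta$, we have $\langle\theta,g\rangle\sim\mathcal N(0,\|\theta\|^2/d)$. So $\mathbb E_g\phi(a+\sigma g)$ differs from $H_{a,\sigma}$ at $\theta$ by at most $\sigma|\|\theta\|/\sqrt d-1|$. This function also has norm at most $\sigma\sqrt{2/d}$.

Summing (8) over an orthonormal basis gives $\mathbb E\sigma^2\le\mathbb E\sigma_0^2\le2\pi d/t$. The expected cost of this step is therefore $O(t^{-1/2})$.

The three steps and (7) give $\mathbb E\mathcal L=O(1/t)=O(1/\log m)$. ∎

## C Proof of Proposition 4.6

Constants in this appendix depend only on $p$. Put $q=p+1$, $h=\lfloor d/2\rfloor$, and

$$
J=\lfloor c_1m/R\rfloor,\qquad r=\lceil C_1m/J\rceil,
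$$

where $c_1\le1$ and $C_1$ are fixed in Step 2. We choose $c_p$ last, small enough that the hypotheses imply

$$
1\le J\le m\le\binom hq,\qquad2(r+1)\le d-h.
$$

We also have $r\le CR$, $rJ\le Cm$ and $\operatorname{err}(A)\le c_1/J$.

Fix a family $\mathcal I$ of $J$ distinct $q$-subsets of $[h]$. For $s\in\mathbb R^d$, regard the $2(r+1)$ coordinates after the first $h$ as a vector $s^\sharp\in\mathbb C^{r+1}$. Given unit vectors $u=(u_I)_{I\in\mathcal I}$ in $\mathbb C^{r+1}$, define

$$
\zeta_I(s)=u_I^*s^\sharp,\qquad Q_I(s)=\prod_{\alpha\in I}\langle s,e_\alpha\rangle^2,\qquad P_I(s)=Q_I(s)\,|\zeta_I(s)|^2.
$$

On the unit sphere, $\sum_IP_I\le\sum_IQ_I\le1$. The tuples $u$, modulo a separate phase for each $I$, form the manifold $\mathcal M=(\mathbb{CP}^r)^J$, of real dimension $2rJ$.

**Step 1: a continuous family with few random records.** Assign each position $i\in[n]$ a label $I(i)\in\mathcal I$, using each label at most $2n/J$ times. Take a finite set $V$ of unit vectors in $\mathbb C^{r+1}$ with $\max_{v\in V}|v^*y|^2\ge0.9$ for every unit $y$. For offsets $\lambda_{iv}\in[0,0.1]$, give $v$ the following score at position $i$:

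$$
E_{iv}(u)=|v^*u_{I(i)}|^2+\lambda_{iv}.
$$

The scores are smooth functions on $\mathcal M$.

Suppose that specified pairs of scores are tied at $2rJ+1$ distinct positions. Then the vector of their offset differences lies in a fixed smooth image of $\mathcal M$ in $\mathbb R^{2rJ+1}$, which is a null set. There are finitely many specifications. We can therefore fix offsets such that, for every $u$, at most $2rJ$ positions have a tie.

By compactness there is $0<\delta\le0.1$ such that, for every $u$, at most $2rJ$ positions have their two largest scores less than $\delta$ apart. Independently at each position, draw $v_i\in V$ with probabilities proportional to $(E_{iv}-\max_{v'}E_{iv'}+\delta)_+$, and set

$$
x_i=(\mathbf 1_{I(i)},v_i,0)/\sqrt{q+1}.
$$

Call the law of this dataset $\nu_u$. It lives on a fixed finite set of datasets, depends continuously on $u$, and is invariant under phases. Under $\nu_u$, at most $2rJ$ records are random.

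Every possible $v_i$ satisfies $|v_i^*u_{I(i)}|^2\ge0.7$. With $\gamma=(q+1)^{-(q+1)}$, this gives

$$
\gamma/2\le P_{I(i)}(x_i)\le\gamma,\qquad P_I(x_i)=0\quad\text{for }I\ne I(i). \tag{9}
$$

**Step 2: accuracy breaks the rotational symmetry.** Fix $u$ and a dataset $\mathcal T$ in the support of $\nu_u$. Let $\mathcal S=A(\mathcal T)$, $w_{Ij}=\|s_j\|P_I(\hat s_j)$ and $W_I=\sum_jw_{Ij}$.

Let $\Pi_I$ be the real orthogonal projector onto the plane $\mathbb Cu_I$. Then $P_I(s)=\langle B_I,s^{\otimes(2q+2)}\rangle$, where

$$
B_I=\Big(\bigotimes_{\alpha\in I}e_\alpha^{\otimes2}\Big)\otimes\Pi_I.
$$

These tensors are pairwise orthogonal and have squared norm $2$. By (9), $0\le\langle B_I,M_{2q+2}(\mathcal T)\rangle\le2/J$. Bessel's inequality, (3) and $\mathcal L\le1/J$ give

$$
\sum_IW_I^2\le C_2m^2/J. \tag{10}
$$

The tensor $\sum_IB_I\otimes B_I$ has norm $2\sqrt J$. By (9), its inner product with $M_{4q+4}(\mathcal T)$ is at least $\gamma^2/4$. Choose $c_1$ so small that, by (3), its inner product with $M_{4q+4}(\mathcal S)$ is at least $\gamma^2/8$. With $t_j=\sum_IP_I(\hat s_j)^2\le1$, this says $\sum_j\|s_j\|t_j\ge\gamma^2m/8$. By Cauchy–Schwarz,

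$$
\sum_{I,j}w_{Ij}^2=\sum_j\|s_j\|^2t_j\ge\sum_j(\|s_j\|t_j)^2\ge c_2m,\qquad c_2=\gamma^4/64. \tag{11}
$$

For $1\le\ell\le r$, define

$$
Z_{I\ell}(\mathcal S,u)=\sum_jw_{Ij}\Big(\frac{\zeta_I(s_j)}{|\zeta_I(s_j)|}\Big)^\ell,
$$

where terms with $\zeta_I(s_j)=0$ are zero. We use a classical power-sum argument (see Montgomery, 1994). The Fejér kernel $\sum_{|\ell|\le r}(1-\frac{|\ell|}{r+1})e^{\mathrm i\ell\varphi}$ is nonnegative and equals $r+1$ at $\varphi=0$. Sum it over the phase differences of all pairs $j,j'$ with weights $w_{Ij}w_{Ij'}$, and keep only the diagonal. This yields

$$
W_I^2+2\sum_{\ell=1}^r|Z_{I\ell}|^2\ge(r+1)\sum_jw_{Ij}^2.
$$

Take $C_1=2C_2/c_2$. Summing over $I$ and using (10) and (11) gives

$$
\sum_{I,\ell}|Z_{I\ell}|^2\ge c_2rm/4. \tag{12}
$$

**Step 3: all the means vanish somewhere.** The functions

$$
f_{I\ell}(u)=\mathbb E_{\mathcal T\sim\nu_u}Z_{I\ell}(A(\mathcal T),u)
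$$

are continuous. Multiplying each $u_I$ by $e^{\mathrm i\varphi_I}$ multiplies $f_{I\ell}$ by $e^{-\mathrm i\ell\varphi_I}$. They therefore define a section of $\bigoplus_I\bigoplus_{\ell=1}^rL_I^{\otimes\ell}$ over $\mathcal M$, where $L_I$ is the tautological line bundle of the $I$-th factor.

We use three standard facts (Milnor & Stasheff, 1974):

- A complex bundle with a nowhere-zero section has Euler class zero.
- The Euler class of a sum of complex line bundles is the product of their first Chern classes.
- $H^*(\mathcal M;\mathbb Z)=\mathbb Z[\xi_I:I\in\mathcal I]/(\xi_I^{r+1})$, where $L_I^{\otimes\ell}$ has first Chern class $\ell\xi_I$.

Our bundle has Euler class $\prod_I(r!\,\xi_I^r)\ne0$. So there is a $u$ at which every $f_{I\ell}$ vanishes. Fix this $u$.

**Step 4: from variance to sensitivity.** We can write $Z_{I\ell}=\sum_jG_{I\ell}(s_j)$, where $G_{I\ell}(0)=0$ and

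$$
G_{I\ell}(s)=\frac{Q_I(s)\,g_\ell(\zeta_I(s))}{\|s\|^{2q+1}},\qquad g_\ell(\zeta)=|\zeta|^2(\zeta/|\zeta|)^\ell.
$$

The function $g_\ell$ is $C^1$, with derivative of norm at most $(\ell+2)|\zeta|$. For unit vectors $s,e$, we have $\sum_I|\partial_eQ_I(s)|\le2\sum_\alpha|\langle s,e_\alpha\rangle\langle e,e_\alpha\rangle|\le2$. Consequently,

$$
\sum_I|\partial_eG_{I\ell}(s)|\le2+(\ell+2)+(2q+1)\le C\ell.
$$

The map $s\mapsto(G_{I\ell}(s))_I$ is positively homogeneous of degree one, so it is $C\ell$-Lipschitz on $\mathbb R^d$. Changing one record therefore moves $(Z_{I\ell})_I$ by at most $C\ell\,\Delta(A)$ in Euclidean norm.

Under $\nu_u$, all $Z_{I\ell}$ have mean zero and depend on at most $2rJ$ independent random records. The Efron–Stein inequality and (12) give

$$
\frac{c_2rm}4\le\sum_{I,\ell}\operatorname{Var}Z_{I\ell}\le rJ\sum_{\ell=1}^r\big(C\ell\,\Delta(A)\big)^2\le Cmr^3\Delta(A)^2.
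$$

Thus $\Delta(A)\ge c/r\ge c_p/R$. ∎

## D Proof of Proposition 4.7

Let $C_0$ be a large absolute constant. If $m<C_0d$, output zeros, which has loss at most $1/2$. Otherwise put $k=\lfloor m/6\rfloor$, $\beta=m^{-3/2}$ and $\lambda=\beta^2$. Let $V\ni0$ be an $m^{-1/2}$-net of the unit ball with $|V|\le(3\sqrt m)^d$, and let $P$ be the convex hull of $\phi(V)$.

**Step 1: dimension reduction.** We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). For a matrix $G$ with $k$ rows and i.i.d. $\mathcal N(0,1/k)$ entries, a bounded set $U$ and a standard Gaussian vector $g$, it states that

$$
\mathbb E\sup_{x\in U}\big|\|Gx\|-\|x\|\big|\le\frac C{\sqrt k}\,\mathbb E\sup_{x\in U}|\langle g,x\rangle|.
$$

Take $U=P-P$ in the span of $\phi(V)$. As $\phi$ is $1$-Lipschitz, the Sudakov–Fernique inequality bounds the last expectation by $2\sqrt d$. We can thus fix $G$ with

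$$
\big|\|Gx\|-\|x\|\big|\le C\sqrt{d/m}\qquad\text{for all }x\in P-P. \tag{13}
$$

For large $C_0$, each $g_v=G\phi(v)$ has norm at most $1$.

**Step 2: few near-ties.** We use exponential shifts, as in Miller et al. (2015). Let $h_v$ be independent exponential variables of mean $\beta$. For fixed $a\in\mathbb R^k$, consider the scores $\langle a,g_v\rangle+h_v$.

If $|V|>3k$, condition on the value $M$ of the $(3k+1)$-th largest score and on the $3k$ indices above it. By memorylessness, their scores are independent and distributed as $\max\{M,\langle a,g_v\rangle\}$ plus an exponential of mean $\beta$. So the probability that more than $3k$ scores lie within $3\lambda$ of the maximum is at most $(3\lambda/\beta)^{3k}$.

The ball $\|a\|\le2$ has a $\lambda$-net of size at most $(5/\lambda)^k$. A union bound over it gives failure probability at most $(135\beta)^k\le1/4$. Moving $a$ by $\lambda$ moves every score by at most $\lambda$. Also, $\max_vh_v>\beta\log(4|V|)$ has probability at most $1/4$. We can therefore fix $h$ such that:

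- for every $\|a\|\le2$, at most $3k$ scores lie within $\lambda$ of the maximum;
- $0\le h_v\le\beta\log(4|V|)\le Cd/m$ for all $v$.

**Step 3: the condenser.** Round each record to a nearest point of $V$ by a fixed rule. Let $\tilde\mu\in P$ be the mean feature of the rounded records, and put $y=G\tilde\mu$. Let $w$ be the unique probability vector on $V$ minimizing

$$
\frac12\Big\|\sum_vw_vg_v-y\Big\|^2-\langle h,w\rangle+\frac\lambda2\|w\|_2^2.
$$

Put $a=y-\sum_vw_vg_v$, so that $\|a\|\le2$. The optimality conditions read $\lambda w_v=(\langle a,g_v\rangle+h_v-\nu)_+$ for some real $\nu$. Since every $w_v\le1$, all scores in the support of $w$ lie within $\lambda$ of the maximum. The support thus has size at most $3k\le m/2$. Output $\mathcal S=\operatorname{Split}((mw_vv)_{v\in V})$, whose mean feature is $\sum_vw_v\phi(v)\in P$.

**Accuracy.** Comparing $w$ with the empirical weights of the rounded records gives

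$$
\|G(\mu_{\mathcal S}-\tilde\mu)\|^2\le2\max_vh_v+\lambda\le Cd/m.
$$

Together with (13) and $\|\tilde\mu-\mu_{\mathcal T}\|\le m^{-1/2}$, this gives $\mathcal L\le Cd/m$.

**Sensitivity.** Neighboring datasets have $\|y-y'\|\le2/n$. Let $z=\sum_v(w_v-w'_v)g_v$. Adding the two first-order optimality inequalities gives

$$
\lambda\|w-w'\|_2^2\le\langle z,y-y'\rangle-\|z\|^2\le\|y-y'\|^2/4\le n^{-2}.
$$

The vector $w-w'$ has at most $m$ nonzero entries, so $\|w-w'\|_1\le\sqrt m/(n\sqrt\lambda)=m^2/n$. Lemma B.1 gives $\Delta\le3m^3/n$. ∎

## E Proofs of Proposition 4.10 and Corollary 4.11

**Proposition 4.10.** By (2), the exponents of the two densities differ by at most $D$ at every $\vartheta$. The logarithms of their normalizing constants then also differ by at most $D$. This proves 1).

For 2), take a maximizer $f$ in (2). Clip it to the interval spanned by its values on $\mathcal S\cup\mathcal S'$, and subtract a constant so that $\sum_jf(s_j)=0$. Then $\sum_jf(s'_j)=D$. For $\vartheta\in[-1,1]$, let

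$$
l(\vartheta,s)=\vartheta f(s)+\|f\|_\infty.
$$

This loss is nonnegative and $1$-Lipschitz in $s$. The density $P_{\mathcal S}$ is uniform and $P_{\mathcal S'}\propto e^{-\vartheta D}$. For $D>0$ we get

$$
\log\frac{P_{\mathcal S}(\vartheta)}{P_{\mathcal S'}(\vartheta)}=\vartheta D+\log\frac{\sinh D}D.
$$

Its supremum is at least $D$, and its mean under $P_{\mathcal S}$ is $\log(\sinh D/D)\ge\log(1+D^2/6)$. The case $D=0$ is trivial. ∎

**Corollary 4.11.** The loss (1) is continuous in $\mathcal S$, and it is coercive by the $\ell=0$ term of (3). So minimizers exist. Their loss is at most $1/(2m)$, and the same term gives $\sum_j\|s_j\|\le m(1+\sqrt{\pi/m})\le3m$.

Proposition 4.6 with $R=1$ yields neighbors $\mathcal T\sim\mathcal T'$ whose outputs are at distance at least $c_p/2$. Deleting the differing record turns both into the same dataset. By the triangle inequality, one of these two deletions moves the output by at least $c_p/4$. Part 2) of Proposition 4.10 gives the claim with $c_p'=\log(1+c_p^2/96)$. ∎
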